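# Exact State-Affine Models and Sensorless Observers for Magnetic Levitation with Generic Fringing, Leakage and Saturation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation-based observers recover the state of a magnetic levitation system from its voltages and currents through an exact regression equation. The known regressions rely on an ideal magnet, whose force depends on the flux alone. We remove this restriction. Consider any finite-dimensional linear mechanical structure driven by mutually uncoupled magnets, whose known current and force laws are algebraic and satisfy a nondegeneracy condition. The condition holds for generic magnetic circuits with parallel fringing paths, leakage and polynomial saturation, and for generic polynomial magnetic energies. We prove that, while each current avoids finitely many values, the system is exactly a finite-dimensional linear system whose coefficients depend on the measured signals. The resulting regression error is equivalent to the true output error, away from an algebraic set that the circuit models never meet. This gives an observer, made of one stable filter and a finite-dimensional minimization, which is exact when recent data determine the state and robust under uniform observability. We also prove that the earlier technique cannot reach this result. For a rigid body under an unsaturated magnet, time-invariant filters, integrators and products yield a nontrivial regression if and only if all the gap-dependent flux paths have the same length.

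## 1 Introduction

A magnetic levitation (MagLev) system needs position feedback, and sensorless operation seeks to obtain it from the coils themselves [3]. One family of methods reads the inductance from the current ripple [4]. Another builds an observer from the dynamic model, and this paper concerns the second family.

Our starting point is the work of Bobtsov, Pyrkin, Ortega and Vedyakov [1], see also [2]. The derivative of the flux is measured, so the flux is known up to a constant, as in all parameter estimation-based observers (PEBO) [5]. By repeated use of linear time-invariant (LTI) filters and the Swapping Lemma, they obtain an exact regression equation for that constant. Later work removed the open-loop integration [7], wrote the model in state-affine form [8], [10], and recovered the state algebraically [9], [10].

For MagLev systems, all these designs use the ideal magnet. Its current is proportional to the product of gap and flux, and its force to the square of the flux. The dynamics are then triangular: flux drives velocity, and velocity drives position. Leakage and saturation are listed in [1] among the neglected effects. Fringing is a more basic obstacle, because it makes the force depend on the gap and so destroys the triangular structure. Adding monomials to the state, as in [8], [10], then produces an infinite chain of new variables.

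We show that the chain can be closed. The results are as follows.

* **An exact linear model (Proposition 3).** Any linear structure driven by uncoupled algebraic magnets that satisfy condition (A2) below can be immersed in a state-affine system, away from finitely many current values. Generic circuit and polynomial models satisfy (A2) (Proposition 1).
* **An observer (Propositions 4–6).** On compact sets that avoid an explicit algebraic set, the resulting regression loses no information. The observer therefore requires observability of the physical system only, and no excitation of a regressor. For unsaturated circuit magnets and an observable structure, a sufficiently fast switching amplifier guarantees this property.
* **An impossibility theorem (Proposition 7).** For a rigid body under an unsaturated circuit magnet with two or more gap-dependent paths, every identity obtained with LTI filters and products is trivial.

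Immersion into state-affine form is a classical subject [12]–[14], and it is the hypothesis under which generalized PEBO applies [6]. General solvability questions for PEBO are studied in [11]. We know of no earlier exact state-affine model for the class treated here. Our construction interpolates at the complex singularities of the gap, regarded as a function of flux and current.

Some ingredients are borrowed. Lemma 1 is in the spirit of Hermite reduction for algebraic functions [16]. Removing an output derivative by an output-dependent change of coordinates is familiar from velocity observers [15]. The filter of Section 4 is a standard information filter, started at zero as in [10]. Step 2 of Appendix B adapts the independence argument for iterated integrals in [17].

The paper is organized as follows. Section 2 describes the model. The regression is derived in Section 3 and the observer in Section 4. Section 5 states the impossibility theorem, Section 6 gives an explicit example, and Section 7 concludes. Two longer proofs are in the appendices.

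## 2 Model of the Suspension and Problem Formulation

We consider $m$ magnets acting on a linear structure:

$$
\begin{aligned}
\dot\lambda_j&=v_j:=u_j-R_jy_j, & y_j&=h_j(q_j,\lambda_j),\quad j=1,\dots,m,\\
\dot\xi&=A\xi+b_0+\sum_{j=1}^m b_jF_j(q_j,\lambda_j),\qquad & q&=G\xi+q^0 .
\end{aligned}\tag{1}
$$

Here $\lambda_j,y_j,u_j,q_j,F_j$ are the flux, current, voltage, gap and force of magnet $j$. Forces do not act directly on positions, that is, $Gb_j=0$ for $j\ge1$. The vector $\xi$ may contain rigid and flexible modes, and unknown constant or harmonic loads of known frequency. The model is known, the voltages are piecewise continuous, and only $u$ and $y$ are measured. We write $x=(\xi,\lambda)$ and $y=h(x)$.

Two assumptions are made on each magnet, whose index we now drop.

**(A1)** The functions $h$ and $F$ are real analytic on a connected open set $\Omega\subset\mathbb R^2$ and algebraic over $\mathbb R(q,\lambda)$. Moreover, $\partial h/\partial q\not\equiv0$.

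Under (A1), $q$ and $F$ are algebraic functions of $(\lambda,y)$. Put $\mathbb K=\mathbb R(y)$, with algebraic closure $\overline{\mathbb K}$. Then $\mathbb F=\mathbb K(\lambda,q,F)$ is a finite extension of $\mathbb K(\lambda)$.

For $a\in\overline{\mathbb K}$, a *branch at $a$* is a $\mathbb K(\lambda)$-embedding $\iota$ of $\mathbb F$ into the Puiseux series in $s=\lambda-a$ over $\overline{\mathbb K}$. Write $\mathcal O=\overline{\mathbb K}[[s]]$. A branch is *regular* if $\iota q,\iota F\in\mathcal O$. The value $a$ is *singular* if some branch at $a$ is not regular.

**(A2)** Every singular value is of one of two types.

* *Fold.* Exactly two branches are not regular, and $s^{1/2}\mapsto-s^{1/2}$ exchanges them. On these branches $\iota q,\iota F\in\mathcal O+s^{1/2}\mathcal O$, and the coefficient of $s^{1/2}$ in $\iota q$ is nonzero.
* *Pole.* Exactly one branch is not regular. On it, $\iota q$ is a Laurent series with a pole and $\iota(F/q)\in\mathcal O$.

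There are finitely many singular values, and the automorphisms of $\overline{\mathbb K}$ over $\mathbb K$ permute them. Hence

$$
\Delta(\lambda,y):=\prod_{a\ \mathrm{singular}}(\lambda-a)\tag{2}
$$

belongs to $\mathbb K[\lambda]$. Its degree is denoted by $n$.

Our main example is the *circuit magnet*

$$
y=\frac{\phi}{L(q)}+\sigma(\phi),\quad \lambda=\phi+L_\ell\,y,\quad F=\frac{L'(q)\phi^2}{2L(q)^2},\quad L(q)=L_0+\sum_{i=1}^r\frac{k_i}{q+c_i},\tag{3}
$$

on $\Omega=\{q>-c_1,\ \lambda>0\}$. The sum describes $r\ge1$ parallel flux paths, with $k_i>0$ and $c_1<\dots<c_r$. The constants $L_0,L_\ell\ge0$ describe leakage. Saturation is described by a nondecreasing polynomial $\sigma$ with $\sigma(0)=0$. The ideal magnet of [1] has $r=1$, $L_0=L_\ell=0$ and $\sigma=0$.

**Proposition 1.**

(i) *Suppose that $L$ has $2r-2$ distinct complex critical values. Then the magnet (3) satisfies (A1) and (A2), and $\Delta$ has no zero on $\Omega$. The supposition always holds for $r\le2$. For $r\ge3$ it holds for all $(k_i,c_i)$ outside a proper algebraic set.*

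(ii) *Fix $d\ge2$. For all polynomials $h$ of degree $d$ outside a proper algebraic set, and every polynomial $F$, (A1) and (A2) hold.*

The proof is given in Appendix A.

**Remark 1.** A magnetic energy $\mathcal H(q,\lambda)$ gives $h=\partial\mathcal H/\partial\lambda$ and $F=-\partial\mathcal H/\partial q$. By (ii) and the Weierstrass theorem, energies satisfying (A1) and (A2) are dense in $C^k$ on every compact rectangle, for every $k$.

The problem is to find an injective map $T$ and matrices $\mathcal A,\mathcal C$ such that, along all solutions,

$$
\frac{d}{dt}T(x)=\mathcal A(v,y)\,T(x),\qquad \mathcal C(y)\,T(x)=0,\tag{4}
$$

and such that the second equation retains the information in $y=h(x)$. No derivative of a measured signal may appear.

## 3 Regression Model for the Suspension

The construction has three parts.

(i) We find a space of functions that is closed under differentiation, up to polynomial multiples of $dq$.

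(ii) We remove the differential of the current and obtain a linear model of one magnet.

(iii) We connect the magnets to the structure.

### 3.1 A finite-dimensional space of functions

The derivations $\partial_\lambda,\partial_y$ of $\mathbb R(\lambda,y)$ extend uniquely to $\mathbb F$. We denote them by subscripts, so that $df=f_\lambda\,d\lambda+f_y\,dy$.

On Puiseux series, $\partial_\lambda=d/ds$, while $\partial_y$ differentiates the coefficients and sends $s$ to $-da/dy$. By uniqueness of the extensions, every branch commutes with both derivations. Both preserve $\mathcal O$ and lower exponents by at most one.

**Lemma 1.** *Under (A1) and (A2) there is a finite-dimensional $\mathbb K$-subspace $W\subset\mathbb F$ with the following properties.*

(a) *It contains $\Delta q_\lambda$, $\Delta q_y$ and $F,\lambda F,\dots,\lambda^nF$.*

(b) *For each $f\in W$ there are $\alpha,\beta\in W$ and $Q\in\mathbb K[\lambda]$, with $\deg Q<n$, such that*

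$$
df=Q\,dq+\alpha\,d\lambda+\beta\,dy.\tag{5}
$$

(c) *Each $f\in W$ is analytic on $\Omega$ outside finitely many level sets of $h$.*

**Proof.** Let $\mathcal M$ be the set of $f\in\mathbb F$ with this property: for every $a\in\overline{\mathbb K}$ there is a series $U\in\mathcal O$ such that

$$
\iota f-U\,\iota q\in\mathcal O\quad\text{for all branches }\iota\text{ at }a.\tag{6}
$$

This set is a $\mathbb K[\lambda]$-module.

We first check that $F,\Delta q_\lambda,\Delta q_y\in\mathcal M$. On regular branches these functions and $q$ lie in $\mathcal O$, so any $U$ works there. At a fold, write $\iota q=\theta_0+\theta_1s^{1/2}$ with $\theta_0,\theta_1\in\mathcal O$ and $\theta_1$ a unit. Since $s$ divides $\Delta$, each of the three functions has the form $f_0+f_1s^{1/2}$ with $f_0,f_1\in\mathcal O$. Then $U=f_1/\theta_1$ works on both folded branches. At a pole, each of the three functions divided by $\iota q$ lies in $\mathcal O$, and we take this quotient as $U$.

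Next let $f\in\mathcal M$. At a singular value $a$, the constant term of $U$ in (6) is unique. Indeed, two choices with different constant terms would differ by a unit, which would force $\iota q\in\mathcal O$ on every branch. Call this constant term $\rho_a$.

Let $Q$ be the polynomial of degree less than $n$ with $Q(a)=\rho_a$ at all singular values. An automorphism of $\overline{\mathbb K}$ over $\mathbb K$ that sends $a$ to $a'$ sends $\rho_a$ to $\rho_{a'}$. Therefore $Q\in\mathbb K[\lambda]$.

At every $a$, singular or not, we now have $(U-Q)/\Delta\in\mathcal O$. Let $\partial$ be either derivation. Differentiating (6) gives

$$
\iota(\partial f-Q\,\partial q)\in(\partial U)\,\iota q+\frac{U-Q}{\Delta}\,\iota(\Delta\,\partial q)+\mathcal O .
$$

Since $\Delta\,\partial q\in\mathcal M$, we conclude that

$$
\partial f-Q\,\partial q\in\mathcal M.\tag{7}
$$

It remains to bound the growth at infinity. Let $\deg f$ be the largest exponent of $\lambda$ in the Puiseux expansions of $f$ at $\lambda=\infty$. Neither derivation increases it. Define

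$$
W=\{f\in\mathcal M:\ \deg f\le n_*\},\qquad n_*=n+\max\{0,\deg q,\deg F\}.
$$

Property (a) is immediate. Property (b) follows from (7) and $\deg(Q\,\partial q)\le n_*$.

By (6), the poles of $f\in W$ at finite $\lambda$ are bounded by those of $q$. Its poles at $\lambda=\infty$ are bounded in terms of $n_*$. So $W$ lies in a Riemann–Roch space of $\mathbb F/\mathbb K$, and such spaces are finite-dimensional [18, Section 1.4].

Finally, $f\in W$ has no pole at any place where $\lambda$ and $q$ are finite. It is therefore integral over $\mathbb K[\lambda,q]$ [18, Section 3.2]. Exclude the finitely many values of $y$ at which the coefficients of its monic equation have poles. At all remaining points of $\Omega$, $f$ is a quotient of analytic germs and is integral over the ring of analytic germs. That ring is integrally closed, which proves (c). ∎

### 3.2 Linear model of one magnet

Put $\pi=\mathrm{col}(1,\lambda,\dots,\lambda^n)$.

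**Proposition 2.** *Under (A1) and (A2) there is a finite set $\mathcal E\subset\mathbb R$ with the following property. For every open interval $J$ disjoint from $\mathcal E$, there are an analytic vector function $\zeta$ on $h^{-1}(J)$ and analytic matrix functions $K,M,N,\varphi$ on $J$ such that*

$$
d\zeta=K(y)\pi\,dq+M(y)\zeta\,d\lambda,\qquad F\pi=N(y)\zeta,\tag{8}
$$

$$
\varphi(y)^\top\zeta=0,\qquad \frac{\partial h}{\partial q}\;\varphi'(y)^\top\zeta=\Delta .\tag{9}
$$

**Proof.** Arrange a basis of $W$ in a column $f$. By (5),

$$
df=K_0(y)\pi\,dq+M_0(y)f\,d\lambda+B(y)f\,dy
$$

with rational matrices $K_0,M_0,B$. Let $\mathcal E$ contain the values excluded by Lemma 1(c) for this basis. Add to it the real poles of these matrices, of the coefficients of $\Delta$, and of the coordinates of the functions in Lemma 1(a).

The current is a scalar, so the linear equation $S'=-SB$ has an invertible analytic solution on $J$. For $\zeta^0=S(y)f$ the term in $dy$ cancels:

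$$
d\zeta^0=SK_0\pi\,dq+SM_0S^{-1}\zeta^0\,d\lambda .
$$

By Lemma 1(a), the functions $F\pi$, $\Delta q_\lambda$ and $\Delta q_y$ are linear in $\zeta^0$, with coefficients analytic on $J$. Integrating the last set of coefficients gives a vector $\psi(y)$ with $\psi'(y)^\top\zeta^0=\Delta q_y$.

Put $\chi=\psi(y)^\top\zeta^0$. Since $q_y\,dy=dq-q_\lambda\,d\lambda$,

$$
d\chi=\Delta\,dq-\Delta q_\lambda\,d\lambda+\psi^\top d\zeta^0 .
$$

Here $\Delta$ is linear in $\pi$, so $\zeta=\mathrm{col}(\zeta^0,\chi)$ satisfies (8). The vector $\varphi=\mathrm{col}(\psi,-1)$ satisfies (9), because $q_y\,\partial h/\partial q=1$. ∎

**Remark 2.** For a circuit magnet as in Proposition 1 with $\sigma=0$, one can take $J=(0,\infty)$. In this case $\mathbb F=\mathbb K(q)$ and $n=2r-1$. A basis of $W$ consists of $1$, $q$ and the functions $(q+c_i)^{-l}$ with $1\le l\le2r+1$, all analytic on $\Omega$. Every identity used above is homogeneous under simultaneous scaling of $\lambda$ and $y$. Its coefficients are therefore constant multiples of powers of $y$, and $\mathcal E\subset\{0\}$.

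### 3.3 State-affine model and regression

For each magnet choose an interval $J_j$ as in Proposition 2. Put $J=J_1\times\dots\times J_m$ and

$$
X=\{x:\ (q_j,\lambda_j)\in\Omega_j\text{ for all }j,\ h(x)\in J\}.
$$

The main result of the paper is the following.

**Proposition 3.** *Consider the system (1), and let every magnet satisfy (A1) and (A2). There are an analytic map $T:X\to\mathbb R^\nu$, whose entries include $1$ and the entries of $x$, and analytic matrices*

$$
\mathcal A(v,y)=\mathcal A_0(y)+\sum_{j=1}^m v_j\mathcal A_j(y),\qquad \mathcal C(y),\qquad y\in J,
$$

*such that (4) holds along every solution in $X$, for every input. Consequently, the transition matrix $\Phi$ of $\mathcal A(v(t),y(t))$ gives the exact linear regression*

$$
\mathcal C(y(t))\,\Phi(t,0)\,\theta=0,\qquad \theta=T(x(0)).\tag{10}
$$

**Proof.** Let $\Pi=\pi_1\otimes\dots\otimes\pi_m$, and let $\Pi_j$ be the same product without its $j$-th factor. With $\bar\xi=\mathrm{col}(1,\xi)$, define

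$$
T=\mathrm{col}(\Pi\otimes\bar\xi,\ \Pi_1\otimes\zeta_1,\ \dots,\ \Pi_m\otimes\zeta_m,\ \lambda).
$$

Each $\dot\pi_j$ equals $v_j$ times a constant matrix times $\pi_j$. Differentiating these factors, or the last block, therefore gives terms of the required form.

The remaining terms in the derivative of $\Pi\otimes\bar\xi$ are linear in $\Pi\otimes\bar\xi$ and in the vectors $F_j\Pi$. By the second identity in (8), $F_j\Pi$ is linear in $\Pi_j\otimes\zeta_j$, with coefficients depending on $y_j$.

By the first identity in (8), the remaining terms in the derivative of $\Pi_j\otimes\zeta_j$ are

$$
\Pi_j\otimes\big(K_j(y_j)\pi_j\,\dot q_j+v_jM_j(y_j)\zeta_j\big).
$$

Since $\dot q=G(A\xi+b_0)$, the first summand is linear in $\Pi\otimes\bar\xi$. The second is linear in $\Pi_j\otimes\zeta_j$. This proves the differential equation in (4).

Each $\zeta_j$ is a subvector of $T$. Define $\mathcal C$ so that, for $\eta\in J$, the $j$-th entry of $\mathcal C(\eta)T$ is $\varphi_j(\eta_j)^\top\zeta_j$. The constraint in (4) follows from (9), and (10) follows from (4). ∎

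## 4 Sensorless Observer

The lifted system (4) need not be observable as a linear system. We therefore use the regression only on the image of $T$, where it turns out to be as informative as the measurements.

Let $X^\circ$ be the part of $X$ where every $\Delta_j$ is nonzero. For the circuit magnets of Proposition 1, $X^\circ=X$. Fix a compact set $\mathcal X\subset X^\circ$, a compact neighborhood $\mathcal X_1\subset X^\circ$ of it, and numbers $\bar v,\tau>0$. The letter $C$ denotes positive constants that may change from line to line.

By a *$v$-solution* we mean a solution of (1) in which $\dot\lambda=v$ is prescribed. Two $v$-solutions with the same currents also have the same voltages.

### 4.1 Information content of the regression

**Proposition 4.** *Under the hypotheses of Proposition 3, let $x,x'$ be $v$-solutions in $\mathcal X_1$ on an interval $I$ of length at most $\tau$, with $|v|\le\bar v$. Let $t_0$ be an endpoint of $I$, and let $\Phi$ be computed from $v$ and $y=h(x)$. Define*

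$$
\tilde y(s)=y(s)-h(x'(s)),\qquad \varrho(s)=\mathcal C(y(s))\,\Phi(s,t_0)\,T(x'(t_0)).
$$

*Then*

$$
C^{-1}\int_I|\varrho|^2\ \le\ \int_I|\tilde y|^2\ \le\ C\Big(|\tilde y(t_0)|^2+\int_I|\varrho|^2\Big),\tag{11}
$$

*where $C$ depends only on the model, $\mathcal X_1$, $\bar v$ and $\tau$.*

**Proof.** Put $e(s)=\Phi(s,t_0)T(x'(t_0))-T(x'(s))$. Then $e(t_0)=0$, and (4) gives

$$
\dot e=\mathcal A(v,y)e+\big[\mathcal A(v,y)-\mathcal A(v,h(x'))\big]T(x'),\qquad \varrho=\mathcal C(y)e+\mathcal C(y)T(x').
$$

Since $\mathcal C(h(x'))T(x')=0$, both $|\dot e|$ and $|\varrho|$ are at most $C(|e|+|\tilde y|)$. Gronwall's inequality gives the left half of (11).

By (9), each $\varphi_j'^\top\zeta_j$ is bounded away from zero on $\mathcal X_1$. Taylor's formula then gives $\epsilon>0$ such that

$$
|\tilde y|\le C\,|\mathcal C(y)T(x')|\quad\text{whenever }|\tilde y|\le\epsilon .
$$

The integral $\int_I|\tilde y|^2$ is uniformly bounded, so the right half of (11) is clear if $|\tilde y(t_0)|\ge\epsilon/2$. Otherwise, let $I'$ be the largest subinterval containing $t_0$ on which $|\tilde y|\le\epsilon$. On $I'$, both $|\tilde y|$ and $|\dot e|$ are at most $C(|e|+|\varrho|)$. Gronwall's inequality gives

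$$
\int_{I'}|\tilde y|^2\le C\int_I|\varrho|^2 .
$$

If $I'=I$ we are done. If not, $|\tilde y|$ rises from $\epsilon/2$ to $\epsilon$ within $I'$, with bounded slope. Then $\int_I|\varrho|^2$ has a uniform positive lower bound, and (11) follows again. ∎

### 4.2 State observer

For $\gamma>0$, consider

$$
\begin{aligned}
\dot P&=-\gamma P-\mathcal A(v,y)^\top P-P\mathcal A(v,y)+\mathcal C(y)^\top\mathcal C(y),\\
\hat x(t)&\in\arg\min_{z\in\mathcal X}V_t(z),\qquad V_t(z)=|h(z)-y(t)|^2+T(z)^\top P(t)T(z).
\end{aligned}\tag{12}
$$

We express observability of the physical system as follows. For $z\in\mathcal X$, let $x'$ be the $v$-solution with $x'(t)=z$. Let $I$ be the largest interval in $[\max\{0,t-\tau\},t]$ that ends at $t$ and on which $x'$ stays in $\mathcal X_1$. Put

$$
D_t(z)=|h(z)-y(t)|^2+\int_I|h(x'(s))-y(s)|^2ds .
$$

Thus $D_t(z)=0$ means that $z$ explains the recent measurements.

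**Proposition 5.** *Under the hypotheses of Proposition 3, let $x(t)\in\mathcal X$ and $|v(t)|\le\bar v$ for all $t\ge0$.*

(i) *Suppose the measurements are exact and $P(0)=0$. Then $\hat x(t)=x(t)$ at every time at which $x(t)$ is the only zero of $D_t$ in $\mathcal X$.*

(ii) *Suppose that, for some $\alpha>0$,*

$$
D_t(z)\ge\alpha|z-x(t)|^2\quad\text{for all }z\in\mathcal X,\ t\ge\tau.\tag{13}
$$

*Fix $\delta_0$ smaller than the distance from $h(\mathcal X)$ to the complement of $J$. Run (12) from any $P(0)$, with errors of size at most $\delta\le\delta_0$ in $u$ and $y$. Let $\bar a$ bound $\|\mathcal A\|$ on the exact and the measured signals, and take $\gamma>2\bar a$. Then $P$ is bounded and*

$$
|\hat x(t)-x(t)|\le C\big(\|P(0)\|e^{-(\gamma-2\bar a)t}+\delta\big),\qquad t\ge\tau,
$$

*with $C$ independent of $t$, $\delta$ and $P(0)$.*

**Proof.** Let $P^*$ and $V^*_t$ correspond to exact measurements and $P^*(0)=0$. Then

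$$
V_t^*(z)=|h(z)-y(t)|^2+\int_0^te^{-\gamma(t-s)}\,|\mathcal C(y(s))\Phi(s,t)T(z)|^2ds .
$$

By (4), $V_t^*(x(t))=0$. By (11), $D_t\le CV_t^*$ on $\mathcal X$. This proves (i).

In (ii), the homogeneous part of the equation for $P$ contracts at rate $\gamma-2\bar a$. Hence $P$ and $P^*$ are bounded. Subtracting their equations gives

$$
\|P(t)-P^*(t)\|\le C\varepsilon(t),\qquad \varepsilon(t):=\|P(0)\|e^{-(\gamma-2\bar a)t}+\delta .
$$

So $V_t^*-V_t$ is Lipschitz on $\mathcal X$ with constant $C\varepsilon(t)$. Using (13) and $V_t(\hat x)\le V_t(x)$, we get

$$
C^{-1}|\hat x-x|^2\le V^*_t(\hat x)\le(V_t^*-V_t)(\hat x)-(V_t^*-V_t)(x)\le C\varepsilon(t)\,|\hat x-x| ,
$$

which is the claim. ∎

**Remark 3.** Part (i) can apply at standstill. Take a rigid body of known weight at rest under one unsaturated circuit magnet. Then $v=0$, and a zero of $D_t$, $t>0$, has constant flux and current on a nontrivial interval. It is therefore an equilibrium with the measured current. The force $L'(q)y^2/2$ is strictly monotone in $q$, so this equilibrium is unique. Hence $\hat x(t)=x(t)$ for all $t>0$.

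### 4.3 Switching amplifiers

It is suggested in [1] that amplifier ripple might supply the excitation an observer needs. For the observer (12), this follows from the classical fact that a jump in the current slope reveals the inductance [4].

**Proposition 6.** *In the setting of Proposition 5, let all magnets be circuit magnets as in Proposition 1 with $\sigma=0$, and let $(G,A)$ be observable. Let $\tau$ be so small that backward $v$-solutions from $\mathcal X$, with $|v|\le\bar v$, stay in $\mathcal X_1$ for time $\tau$.*

*Suppose there are $u_0,\tau_0>0$ with the following property. For each $j$, every window of length $\tau$ contains an interval $(t_j-\tau_0,t_j+\tau_0)$ on whose two halves $u_j$ takes constant values differing by at least $u_0$. Then (13) holds.*

**Proof.** If not, there is a sequence of pairs $(t,z)$ with $\varepsilon=|z-x(t)|>0$ and $D_t(z)/\varepsilon^2\to0$. Let a tilde denote the difference between the values of a function along $x$ and along $x'$.

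For a smooth function of the state, this difference and its time derivative are $O(\varepsilon)$ on $[t-\tau,t]$. Since the $L^2$ norm of $\tilde y$ is $o(\varepsilon)$, it follows that $\sup|\tilde y|=o(\varepsilon)$.

Write $y_j=g_j(q_j)\lambda_j$, where $g_j$ is the inverse of the total inductance and $g_j'>0$. At $t_j$, the derivative of $\tilde y_j$ jumps by $\tilde g_j(t_j)$ times the jump of $u_j$. On either side, that derivative is Lipschitz with constant $O(\varepsilon)$. A second difference with step $\eta\le\tau_0$ gives

$$
u_0|\tilde g_j(t_j)|\le4\eta^{-1}\sup|\tilde y|+C\eta\varepsilon .
$$

As $\eta$ is arbitrary, $\tilde g_j(t_j)=o(\varepsilon)$. Hence $\tilde\lambda_j=o(\varepsilon)$ at $t_j$, and this holds on the whole window because $\tilde\lambda_j$ is constant.

It follows that $\tilde q_j$ and $\tilde F_j$ are uniformly $o(\varepsilon)$. Observability of $(G,A)$ now gives $\tilde\xi(t)=o(\varepsilon)$, which contradicts the definition of $\varepsilon$. ∎

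## 5 Limits of LTI Filtering

The regressions in [1], [2], [9] are built from LTI filters and products. One may ask whether a longer calculation of the same kind could replace Proposition 3.

Consider a rigid body of unit mass under an unsaturated circuit magnet, with all leakage included in $L_0$:

$$
\dot\lambda=v=u-Ry,\qquad \dot q=p,\qquad \dot p=g+\tfrac12L'(q)y^2,\qquad y=\lambda/L(q).\tag{14}
$$

The current is restricted to an open interval $J\subset(0,\infty)$.

An *LTI expression* is obtained from complex-valued analytic functions of $(u,y)\in\mathbb R\times J$ by finitely many sums, products and filters. A filter maps a signal $z$ to the solution of $\dot w=-\mu w+z$, with arbitrary fixed $\mu,w(0)\in\mathbb C$. Integrators are included. The expression is *trivial* if it vanishes for all piecewise continuous signals $(u,y)$, whether or not they come from (14).

Take any regression derived with the Swapping Lemma, and fix the initial state. The difference of its two sides, including the terms due to filter initial conditions, is an LTI expression that vanishes along solutions. If this expression is trivial, the regression cannot test that initial state against any data.

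**Proposition 7.** *Fix any initial state of (14). A nontrivial LTI expression that vanishes along all solutions from this state exists if and only if $r=1$.*

No genericity is assumed here. The proof is given in Appendix B.

## 6 Example

Take (14) with two flux paths:

$$
L(q)=\frac12\Big(\frac1{q-1}+\frac1{q+1}\Big)=\frac q{q^2-1},\qquad q>1 .
$$

Since $L'=qL-1-2L^2$, Newton's law becomes

$$
\dot p=g-\tfrac12y^2-\lambda^2+\tfrac12y\,\lambda q .
$$

Adding monomials to the state leads to the infinite chain $p,\ \lambda q,\ \lambda p,\ \lambda^2q,\ \lambda^2p,\dots$

The gap has a pole at $\lambda=0$ and folds at $\lambda=\pm\mathrm iy/2$. Correspondingly,

$$
\lambda(y^2+4\lambda^2)\,dq=(yq+2\lambda)(\lambda\,dy-y\,d\lambda).
$$

It follows that the function

$$
\chi=4\lambda^3q-\tfrac12y^2\lambda q-2y\lambda^2\tag{15}
$$

satisfies an equation free of $\dot y$:

$$
\dot\chi=-\tfrac32y^2\,\lambda p+\big(12\lambda^2q-\tfrac32y^2q-6y\lambda\big)v .
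$$

Now take the sixteen functions

$$
\lambda^l\ \ (0\le l\le5),\qquad \lambda^lq,\ \lambda^lp\ \ (0\le l\le3),\qquad \chi,\ \lambda\chi .
$$

The only term in their derivatives that is missing from this list is $\lambda^4q$. By (15),

$$
\lambda^4q=\tfrac14\lambda\chi+\tfrac18y^2\lambda^2q+\tfrac12y\lambda^3 .
$$

The chain is thus closed. The sixteen functions satisfy (4) with coefficients polynomial in $(v,y)$, and (15) is the linear constraint. By Proposition 7, LTI filters and products give no nontrivial regression for this system.

## 7 Concluding Remarks and Future Research

Exact sensorless regression does not depend on the triangular structure of the ideal magnet. It is available for uncoupled algebraic magnets that satisfy (A2), on any finite-dimensional linear structure, away from finitely many current values. Already with two flux paths it lies beyond LTI filtering, and filters with current-dependent coefficients provide it.

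Several questions remain open.

* Magnetic coupling between coils is not covered. The equation $S'=-SB$ would become a system of partial differential equations, with integrability conditions.
* The dimension of $T$ grows exponentially with the number of magnets, and the minimization in (12) is not convex. Smaller models and a linear read-out are needed for implementation.
* The resistances and the magnet parameters are assumed known.
* We have not studied operation through the exceptional currents, or the stability of a feedback loop closed through (12).

## References

[1] A. Bobtsov, A. Pyrkin, R. Ortega and A. Vedyakov. State observers for sensorless control of magnetic levitation systems. arXiv:1711.02733, 2017.

[2] A. Bobtsov, A. Pyrkin, R. Ortega and A. Vedyakov. Sensorless control of the levitated ball. arXiv:1811.07732, 2018.

[3] G. Schweitzer and E. H. Maslen (eds.). *Magnetic Bearings*. Springer, 2009.

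[4] T. Glück, W. Kemmetmüller, C. Tump and A. Kugi. A novel robust position estimator for self-sensing magnetic levitation systems based on least squares identification. *Control Engineering Practice*, 19, 2011.

[5] R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. *Systems & Control Letters*, 85, 2015.

[6] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain. Generalized parameter estimation-based observers: application to power systems and chemical-biological reactors. *Automatica*, 129, 2021.

[7] A. Pyrkin, A. Vedyakov, R. Ortega and A. Bobtsov. A robust adaptive flux observer for a class of electromechanical systems. arXiv:1711.02737, 2017.

[8] R. Ortega et al. Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: a simple algebraic procedure. arXiv:2411.10965, 2024.

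[9] O. Zarina, N. Martyukhova, A. Bobtsov and R. Ortega. An algebraic state observer for a self-sensing active magnetic bearing system. arXiv:2606.10157, 2026.

[10] B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin. Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248.

[11] B. Yi, L. Fang and R. Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.

[12] M. Fliess and I. Kupka. A finiteness criterion for nonlinear input-output differential systems. *SIAM J. Control and Optimization*, 21, 1983.

[13] P. Jouan. Immersion of nonlinear systems into linear systems modulo output injection. *SIAM J. Control and Optimization*, 41, 2003.

[14] G. Besançon and A. Ţiclea. An immersion-based observer design for rank-observable nonlinear systems. *IEEE Trans. Automatic Control*, 52, 2007.

[15] A. Venkatraman, R. Ortega, I. Sarras and A. van der Schaft. Speed observation and position feedback stabilization of partially linearizable mechanical systems. *IEEE Trans. Automatic Control*, 55, 2010.

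[16] B. M. Trager. *Integration of Algebraic Functions*. PhD thesis, MIT, 1984.

[17] M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. In *Algebraic Informatics*, Springer, 2011.

[18] H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

[19] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 1974.

## Appendix A. Proof of Proposition 1

**Part (i).** For fixed $q$, the flux $\lambda$ is an increasing polynomial in $\phi$ with positive derivative. So $h$ and $F$ are analytic and algebraic on $\Omega$. Differentiating (3) gives $\partial h/\partial q>0$, and (A1) holds.

The function $L'$ has $2r-2$ complex zeros, counted with multiplicity. None is real, because $L'<0$ on the real line. Moreover, $L(q)$ is nonreal whenever $q$ is nonreal. Hence all critical values are nonreal.

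The claim about critical values is empty for $r=1$. For $r=2$, the two values are nonreal and conjugate, so they are distinct.

For larger $r$, distinctness is a Zariski open condition, and it suffices to construct one example. Start from an example $L$ with $r-1$ paths and add $k/(q+c)$, with a new pole and small $k>0$. The old critical values move only slightly. Two new critical points appear near $-c$. Their values are nonreal, conjugate and close to the real number $L(-c)$. All $2r-2$ values are therefore distinct.

We now verify (A2). Put $\phi=\lambda-L_\ell y$. The branches of $q$ are the roots of

$$
L(q)=\Lambda(\phi):=\frac{\phi}{y-\sigma(\phi)} .
$$

After clearing denominators this equation is irreducible, since it is linear in $y$ with coprime coefficients.

At finite $\phi$, the function $\Lambda$ takes each value $\ell\in\mathbb C\cup\{\infty\}$ only with multiplicity one. This is clear for $\ell=0$. For other $\ell$, a multiple root of $\sigma(\phi)+\phi/\ell-y$ would be a complex constant, and would force $y$ to be constant.

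The force can be written in two ways:

$$
F=\tfrac12L'(q)\,(y-\sigma(\phi))^2=-\tfrac12(1/L)'(q)\,\phi^2 .
$$

These formulas show that it has no pole at finite $\phi$, including at $q=-c_i$ and $q=\infty$. There are three cases, according to the value of $\Lambda$ at $\lambda=a$.

* If it is a critical value of $L$, there is exactly one double root and the others are simple. This is a fold.
* If it equals $L_0$, one root has a simple pole. The others are finite and simple, because $L_0$ is real. This is a pole.
* In every other case, including the value $\infty$, all roots are finite and simple. All branches are then regular.

This proves (A2). It also shows that $\Delta$ is a constant multiple of

$$
\prod_\ell\big[\phi-\ell\,(y-\sigma(\phi))\big],
$$

where $\ell$ runs over $L_0$ and the critical values. On $\Omega$ each factor equals $\phi\,(1-\ell/L(q))$. It is nonzero because $\phi>0$ and $L(q)$ is real and larger than $L_0$.

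**Part (ii).** For generic $h$, the coefficient of $q^d$ is nonzero and the curve $h=0$ is smooth. Its projection on the $\lambda$-axis has $d(d-1)$ distinct branch points, by the classical description of a generic projection of a smooth plane curve. The discriminant of $h-y$ with respect to $q$ has degree at most $d(d-1)$ in $\lambda$. It is therefore squarefree over $\mathbb K$.

The branches of $q$ have no pole at finite $\lambda$, and neither do those of $F$. Away from the zeros of the discriminant they are regular.

At a zero, a cycle of $e$ ramified roots contributes at least $e-1$ to the order of the discriminant. Without ramification that order would be even. Since the order is one, there is exactly one ramified cycle, it has $e=2$, and its roots differ at order $s^{1/2}$. This is a fold. ∎

## Appendix B. Proof of Proposition 7

Let $r=1$ and put $\phi=\lambda-L_0y$. Then $\dot p=g-\phi^2/(2k_1)$, so $\phi$, $p$ and $q$ are given by LTI expressions. The expression $(q+c_1)\phi-k_1y$ vanishes along solutions. It is nontrivial, because its value at $t=0$ depends on $y(0)$.

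From now on let $r\ge2$, and consider solutions with piecewise constant $v$. Define

$$
H=\tfrac12p^2-gq,\qquad E=H+\tfrac12Ly^2,\qquad \rho=L'p .
$$

Along solutions, $\dot E=yv$. In the coordinates $(t,y,q,p)$, the derivative along (14) is

$$
D_v=\partial_t+Z+\frac vL\partial_y,\qquad Z=Z_0+\frac{y^2}2L'\partial_p-\frac{y\rho}L\partial_y,\qquad Z_0=p\,\partial_q+g\,\partial_p .
$$

The fields $D_v$ generate a Lie algebra of full rank. To see this, use the coordinates $(t,\lambda,q,p)$. There $D_1-D_0=\partial_\lambda$, and its bracket with $D_0$ is a nonzero multiple of $\partial_p$. One further bracket has a nonzero $\partial_q$ component.

Two facts follow. A function annihilated by all $D_v$ is constant. Also, the set of pairs $(t,x)$ reached from the initial state has nonempty interior [19].

**Step 1: normal form.** Let $\mathcal P$ be the complex algebra generated by $t$, $\lambda$, $E$ and all exponentials $e^{\mu t}$. Let $\mathcal Q$ consist of the finite combinations of elements of $\mathcal P$ with coefficients analytic in $(v,y)$. For arbitrary signals, interpret $\lambda$ and $E$ as the integrals of $v$ and $yv$ from the given initial values.

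Time differentiation defines the map

$$
\mathfrak d=\partial_t+v\,\partial_\lambda+yv\,\partial_E:\ \mathcal P\to\mathcal Q .
$$

Choose a basis $(\omega_i)$ of a complement of $\mathfrak d\mathcal P$ in $\mathcal Q$. For words $w$ in the indices $i$, define $I_\emptyset=1$ and $I_{iw}=\int_0^t\omega_iI_w$.

The finite sums $\sum a_wI_w$ with $a_w\in\mathcal Q$ are closed under products, by the shuffle identity. They are also closed under integration. To check this, split each coefficient as $\mathfrak d\beta$ plus a combination of the $\omega_i$, and apply induction on word length to

$$
\int_0^t(\mathfrak d\beta)\,I_{iw}=\beta I_{iw}-\int_0^t\beta\,\omega_iI_w .
$$

A filter consists of an integration and multiplications by exponentials. So every LTI expression is such a sum.

Suppose a nontrivial expression vanishes along all solutions. Then some $a_w$ is nonzero. It remains nonzero as a function of $(t,x,v)$, because $(\lambda,E,y)$ are local coordinates wherever $p\ne0$.

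The input can be switched to any value at any time. Freezing a suitable value of $v$ in the coefficients therefore gives a *relation*

$$
\sum_wf_w(t,x(t))\,I_w(t)=0,\tag{16}
$$

valid along all solutions, with analytic coefficients that are not all zero.

**Step 2: a conservation law.** Consider the span of all relations over the field of quotients of analytic functions of $(t,x)$. Continuing a solution with constant $v$ and differentiating (16) shows that this space is invariant under

$$
(\nabla_vf)_w=D_vf_w+\sum_i\omega_if_{iw}.
$$

Choose a nonzero element whose longest word is as short as possible. Among such elements, choose one with the fewest words of that length. This length is positive, since a nonzero analytic function cannot vanish on the reachable set.

Normalize the coefficient of one longest word, say $i_0w_0$, to be $1$. Minimality then forces $\nabla_vf=0$ for every $v$. In particular, the coefficients of all longest words are constant. The component $w_0$ of the same equation gives

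$$
D_v\beta=\omega,\qquad \beta=-f_{w_0},\qquad \omega=\sum_if_{iw_0}\omega_i\in\mathcal Q\setminus\mathfrak d\mathcal P .
$$

Thus $D_v\beta\in\mathcal Q$ but $\beta\notin\mathcal P$. We restrict to a coordinate box on which $\beta$ is analytic, and show that no such function exists.

**Step 3: removal of time.** Some nonzero polynomial in $\partial_t$ annihilates $\omega$. It commutes with $D_v$, so it maps $\beta$ to a constant.

Apply its linear factors one at a time, and stop just before entering $\mathcal P$. We obtain a function $\beta_1\notin\mathcal P$ with $D_v\beta_1\in\mathcal Q$ and $(\partial_t-\mu)\beta_1\in\mathcal P$ for some $\mu$. The operator $\partial_t-\mu$ maps $\mathcal P$ onto itself. After subtracting an element of $\mathcal P$, we may therefore assume

$$
\beta_1=e^{\mu t}b(y,q,p),\qquad b\notin\mathbb C[\lambda,E].
$$

Let $\mathcal S=\mathbb C[L,H]$, and let $\mathcal S_y$ be the polynomials in $L,H$ with coefficients analytic in $y$. Evaluating $D_v\beta_1\in\mathcal Q$ at a fixed time and at $v=0,1$ gives

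$$
\partial_yb\in L\,\mathcal S_y,\qquad (Z+\mu)b\in\mathcal S_y.\tag{17}
$$

The first inclusion yields $b\in b_0(q,p)+L\mathcal S_y$ for some function $b_0$. Since $ZL=\rho$ and $ZH=\rho y^2/2$, the operator $Z$ maps $L\mathcal S_y$ into $\rho\mathcal S_y$. Evaluating the second inclusion at two values of $y$, we obtain

$$
L'\partial_pb_0\in\mathcal S+\rho\mathcal S,\qquad (Z_0+\mu)b_0\in\mathcal S+\rho\mathcal S.\tag{18}
$$

By the first of these, $b_0$ is a polynomial in $p$. Split it into its even part $b_+$ and odd part $b_-$. Elements of $\mathcal S$ are even in $p$, and $\rho$ is odd.

The odd part of the first inclusion in (18) says $\partial_pb_+\in p\mathcal S$. Hence $b_+\in\kappa(q)+\mathcal S$ for some function $\kappa$. The even parts of (18) then read

$$
L'\partial_pb_-\in\mathcal S,\qquad Z_0b_-+\mu\kappa\in\mathcal S.\tag{19}
$$

**Step 4: the odd part vanishes.** Suppose $b_-$ has leading term $\Gamma(q)p^d$, with $\Gamma\ne0$ and $d$ odd. The leading coefficient in $p$ of any element of $\mathcal S$ is a polynomial in $L$. So (19) gives polynomials $Q_1\ne0$ and $Q_2$ with

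$$
L'\Gamma=Q_1(L),\qquad \Gamma'=Q_2(L).
$$

Hence $(Q_1(L)/L')'=Q_2(L)$, which is an identity between rational functions of $q$. It follows that every local inverse $q(\ell)$ of $L$ satisfies

$$
\frac d{d\ell}\Big(Q_1(\ell)\frac{dq}{d\ell}\Big)=Q_2(\ell)\frac{dq}{d\ell}.
$$

Near $\ell=\infty$ there are two inverses $q^{(i)}=-c_i+k_i/\ell+\cdots$, for $i=1,2$. Their derivatives solve the same first-order linear equation, so they are proportional. Thus $q^{(2)}=\Theta(q^{(1)})$, where

$$
\Theta(q)=-c_2+\frac{k_2}{k_1}(q+c_1).
$$

Consequently $L\circ\Theta=L$, and $\Theta$ permutes the poles of $L$. An increasing map that permutes a finite set of real numbers fixes each of them. But $\Theta(-c_1)=-c_2$, a contradiction. Therefore $b_-=0$.

**Step 5: conclusion.** Since $Z_0\mathcal S\subset\rho\mathcal S$, the odd part of the second inclusion in (18) now gives $\kappa'\in L'\mathcal S$. As $\kappa$ does not depend on $p$, it is a polynomial in $L$. Hence $b\in\mathcal S_y$.

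Write $b$ as a polynomial in $\lambda$ and $E$ with coefficients depending on $y$. Since $Z\lambda=ZE=0$, the function $Zb$ equals $-y\rho/L$ times the polynomial obtained by differentiating these coefficients. It is therefore odd in $p$. By (17) it is also even, so it vanishes.

The coefficients are thus constant, and $b\in\mathbb C[\lambda,E]$. This contradicts Step 3 and completes the proof. ∎
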